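# Exactly optimal self-sufficient memory for scale-free signals

Claude

*Autonomous unpublished manuscript*

## Abstract

A memory is self sufficient if its next state is computed from its present state and the present input alone. Shankar and Howard asked which such memory best preserves predictive information about a long range correlated signal, and argued heuristically for one that blurs the past in a scale-free way. We solve this problem for Gaussian signals, taking stored information as the resource and allowing all nonlinear, stochastic and time varying memories to compete. For every nondegenerate Gaussian signal, linear memories with Gaussian noise are optimal and the tradeoff is an explicit convex program. For signals with a power-law spectrum we solve this program in the limit of long durations and obtain the tradeoff curve in closed form. Every memory that approaches the curve must blur the past with one particular scale invariant kernel, a sine kernel in logarithmic time. Geometrically spaced leaky integrators that share a single noise source reach the curve up to an error exponentially small in the density of nodes.

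## 1. Introduction

A learner that watches a signal and cannot keep all of it must decide what to forget. The information bottleneck [2] offers a criterion: for a given amount of information about the past, keep as much information as possible about the future. For Gaussian signals the solution is known when the whole past can be inspected before it is compressed [3, 4]. A learner working in real time has no such access. What it will need tomorrow must be in its memory today, even if it is useless today.

Shankar and Howard [1] called a memory that respects this restriction *self sufficient*, and noted that the compression suggested by the bottleneck violates it. Using a heuristic measure of predictive information, they argued that a long range correlated signal should be remembered with a temporal blur proportional to the elapsed time. They built such a memory from leaky integrators with geometrically spaced time constants. Their argument leaves open how much predictive information a self sufficient memory can hold, whether nonlinearity helps, and whether scale invariance is necessary.

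We answer these three questions. Suppose the spectrum diverges as $|\omega|^{-2d}$ at low frequencies, and the memory may store $r$ nats per $e$-fold of timescale. We show that the most predictive information it can hold per $e$-fold is

$$
G^*(r)=r-\frac1{8\pi^2}\operatorname{arcosh}^2\!\Big[\cosh\!\big(2\pi\sqrt{2r-d^2}\big)+2\sin^2\pi d\Big], \tag{1}
$$

where the cosh becomes a cosine when $2r<d^2$. No architecture or symmetry is assumed. Scale invariance comes out as a necessary property of every optimal memory.

The paper is organized as follows. Section 2 reduces the problem for an arbitrary Gaussian signal to a convex program. The key step is to describe the memory as seen by an observer who already knows the future, which turns self sufficiency into a linear matrix inequality. Section 3 finds the blurs that this inequality permits across many timescales, selects the best one, and derives eq. 1. Section 4 builds the optimum from leaky integrators. Earlier work is discussed in section 5, and three matrix estimates are proved in the appendix.

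## 2. Optimal storage-prediction tradeoff

Let $v_1,v_2,\dots$ be a zero mean Gaussian signal, not necessarily stationary. Its past and future at time $t$ are $Z_t=(v_1,\dots,v_t)$ and $F_t=(v_{t+1},v_{t+2},\dots)$. We assume that $\operatorname{Var}(v_t\mid F_t)>0$ for all $t$. A *self sufficient memory* is any sequence

$$
X_t=f_t(X_{t-1},v_t,U_t),
$$

where the $f_t$ are measurable maps into standard Borel spaces, and $X_0,U_1,U_2,\dots$ are independent of each other and of the signal. The memory is *linear* if the $f_t$ are linear and $X_0$ and the $U_t$ are Gaussian. Since $X_t$ is independent of $F_t$ given $Z_t$, the stored information splits into a predictive part and a wasted part,

$$
I(X_t;Z_t)=I(X_t;F_t)+I(X_t;Z_t\mid F_t).
$$

We index vectors by lag, with the most recent entry first, and pad vectors and matrices with zeros so that they live on $\ell^2$. The shift $S$ increases each lag by one, $\Pi_t$ projects on the first $t$ lags, and $\preceq$ is the positive semidefinite order. The operator, trace and Hilbert–Schmidt norms are $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_2$.

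Let $\xi_t$ be $v_t-E[v_t\mid F_t]$ scaled to unit variance. The vector $\xi^t=(\xi_t,\dots,\xi_1)$ is standard normal and independent of $F_t$. For $s\le t$, the variable $\xi_s$ is a nonzero multiple of $v_s$, plus a combination of $v_{s+1},\dots,v_t$, plus a linear function of $F_t$. Hence there is an invertible linear function $Y_t$ of $Z_t$ such that

$$
Y_t=\xi^t+V_t,
$$

with $V_t$ a linear function of $F_t$. Put $N_t=\operatorname{Cov}(V_t)$.

This decomposition shows that no nonzero linear function of $Z_t$ is determined by $F_t$. The vector $Y_{t+1}-SY_t$ is linear in $(Z_t,v_{t+1})$ and is determined by $F_t$. Therefore

$$
Y_{t+1}=SY_t+c_{t+1}v_{t+1} \tag{2}
$$

for a deterministic vector $c_{t+1}$.

To any memory we attach its *retention matrices*

$$
P_t=\operatorname{Cov}\big(E[\xi^t\mid X_t,F_t]\big),\qquad P_0=0 .
$$

They measure how well the whitened past can be reconstructed from the memory and the subsequent signal. A shift register with $n$ nodes has $P_t=\Pi_n$ for $t\ge n$.

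**Theorem 1.**

*(a) Every self sufficient memory satisfies*

$$
0\preceq P_{t+1}\preceq \Pi_1+SP_tS^*, \tag{3}
$$

$$
I(X_t;Z_t\mid F_t)\ge-\tfrac12\ln\det(I-P_t),\qquad I(X_t;F_t)\le\tfrac12\ln\det(I+N_tP_t). \tag{4}
$$

*(b) Every sequence with $P_0=0$ and $\|P_t\|<1$ that satisfies eq. 3 is the sequence of retention matrices of a linear self sufficient memory. This memory attains both bounds in eq. 4 at every $t$.*

So for any memory that stores finite information, a single linear memory predicts at least as much and wastes no more, at all times simultaneously. For $\beta>1$, minimizing the bottleneck functional $\sum_{t\le T}[I(X_t;Z_t)-\beta I(X_t;F_t)]$ over all self sufficient memories is exactly the convex program

$$
\text{minimize}\quad-\tfrac12\sum_{t\le T}\big[\ln\det(I-P_t)+(\beta-1)\ln\det(I+N_tP_t)\big]\quad\text{subject to eq. 3.}
$$

### 2.1 Bounding an arbitrary memory

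The pair $(X_{t+1},F_{t+1})$ is a function of $(X_t,F_t,U_{t+1})$, and conditioning on more can only increase the covariance of a conditional mean. Since $\xi_{t+1}$ is a function of $F_t$,

$$
E[\xi^{t+1}\mid X_t,F_t,U_{t+1}]=\big(\xi_{t+1},\,E[\xi^t\mid X_t,F_t]\big).
$$

The cross covariance of the two blocks is $E[\xi_{t+1}\xi^t]=0$. The covariance of this vector is thus $\Pi_1+SP_tS^*$, which proves eq. 3.

Next, $I(X_t;Z_t\mid F_t)=I(\xi^t;X_t,F_t)$. The error in estimating $\xi^t$ from $(X_t,F_t)$ has covariance $I-P_t$. The Gaussian maximizes entropy at given covariance, and this gives the first bound in eq. 4.

For the second bound we use Stam's inequality in matrix form [8]. It states that a smooth density with Fisher information matrix $\mathcal J$ has entropy at least $\frac12\ln\det(2\pi e\,\mathcal J^{-1})$.

Drop the index $t$ and write $V=MW$, where $W$ is a standard normal vector determined by $F$ and $MM^*=N$. The state $X$ is a function of $Y=\xi+MW$ and independent noise, so $I(X;F)=I(X;W)$. The density of $W$ given $Y=y$ is proportional to $\exp(-\frac12|w|^2-\frac12|y-Mw|^2)$. The density of $W$ given $X$ is a mixture of these Gaussians. It is therefore smooth, and its logarithmic gradient at $W$ equals

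$$
-W+M^*E[\xi\mid X,W].
$$

The two terms are uncorrelated because $E[\xi W^*]=0$. Also $\operatorname{Cov}(E[\xi\mid X,W])\preceq P$, because $W$ is a function of $F$. The Fisher matrix of $W$ given $X$ thus has mean at most $I+M^*PM$. Stam's inequality and the concavity of $\ln\det$ give

$$
I(X;W)\le\tfrac12\ln\det(I+M^*PM)=\tfrac12\ln\det(I+NP).
$$

This proves part (a).

### 2.2 Attaining the bounds with a linear memory

Put $D_t=I-P_t$ and $J_t=D_t^{-1}-I\succeq0$. The upper inequality in eq. 3 reads $SD_tS^*\preceq D_{t+1}$, that is, $\|D_{t+1}^{-1/2}SD_t^{1/2}\|\le1$. This is equivalent to $S^*D_{t+1}^{-1}S\preceq D_t^{-1}$, or

$$
S^*J_{t+1}S\preceq J_t. \tag{5}
$$

Consequently $J_{t+1}^{1/2}S=C_tJ_t^{1/2}$ for some contraction $C_t:\mathbb R^t\to\mathbb R^{t+1}$. With standard normal $U_{t+1}$, define

$$
X_{t+1}=C_tX_t+J_{t+1}^{1/2}c_{t+1}v_{t+1}+(I-C_tC_t^*)^{1/2}U_{t+1}.
$$

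By eq. 2 and induction, $X_t=J_t^{1/2}Y_t+\zeta_t$, where $\zeta_t$ is standard normal and independent of the signal. The covariance of $Y_t$ is $I+N_t$, and its covariance given $F_t$ is $I$. So the retention matrix is $I-(I+J_t)^{-1}=P_t$, and

$$
I(X_t;Z_t)=\tfrac12\ln\det\big(I+J_t(I+N_t)\big),\qquad I(X_t;Z_t\mid F_t)=\tfrac12\ln\det(I+J_t). \tag{6}
$$

The difference of these is $\frac12\ln\det(I+N_tP_t)$. This completes the proof of Theorem 1. ∎

## 3. The optimal blur of a scale-free signal

From now on the signal is stationary, with spectral density

$$
|1-e^{i\omega}|^{-2d}g(\omega),\qquad 0<d<\tfrac12,
$$

where $g$ is positive and continuously differentiable on the circle. This includes the ARFIMA$(0,d,0)$ signals of [1], all causal invertible ARFIMA$(p,d,q)$ signals, and fractional Gaussian noise with Hurst exponent $d+\frac12$.

A memory that runs for $T$ steps has $L=\ln T$ $e$-folds of timescale to cover. Its stored and predictive information per $e$-fold are

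$$
R=\frac1{TL}\sum_{t=1}^TI(X_t;Z_t),\qquad G=\frac1{TL}\sum_{t=1}^TI(X_t;F_t).
$$

The memory may be designed with knowledge of $T$ and of the spectrum.

**Theorem 2.** *For every $r>0$, the supremum of $G$ over all self sufficient memories with $R\le r$ converges to $G^*(r)$ of eq. 1 as $T\to\infty$.*

The short range structure $g$ has no effect on this limit. The next result shows that the curve can be reached with only one kind of blur. Let $b=\sqrt{2(r-G^*(r))}$ and

$$
K_b(m,n)=\frac{\tanh\pi b}{\pi}\;\frac{\sin\big(b\ln(m/n)\big)}{m-n},
$$

extended by continuity to $m=n$.

**Theorem 3.** *Consider any sequence of self sufficient memories with $\limsup R\le r$ and $\liminf G\ge G^*(r)$ as $T\to\infty$. Their retention matrices satisfy*

$$
\frac1T\sum_{t=1}^T\;\sum_{m,n=1}^T\big[P_t(m,n)-K_b(m,n)\big]^2=o(\ln T), \tag{7}
$$

*while $\sum_{m,n\le T}K_b(m,n)^2$ is asymptotic to a positive multiple of $\ln T$.*

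Since $K_b(am,an)=K_b(m,n)/a$, this kernel spreads an input at lag $n$ over a range of lags proportional to $n$. In the mean square sense of eq. 7, every optimal memory obeys Weber's law.

### 3.1 Reducing the signal to the Hilbert matrix

Let $H_{mn}=1/[\pi(m+n-1)]$ and $H_t=\Pi_tH\Pi_t$. Hilbert's inequality gives $0\preceq H\preceq I$. Set

$$
\rho=\sin\pi d,\qquad \mathsf n(x)=\frac{\rho^2x^2}{1-\rho^2x^2},\qquad p_\kappa(x)=\frac{\kappa x^2}{1+\kappa x^2},\qquad p_\infty=1 .
$$

The following estimates are proved in the appendix.

**Lemma 1.**

*(a) For fixed $k$, $\|\Pi_tH^k\Pi_t-H_t^k\|_1$ is bounded in $t$.*

*(b) $N_t=\Pi_tN\Pi_t$ for a fixed bounded operator $N$, and $\|N_t-\mathsf n(H_t)\|_1=O(\sqrt{1+\ln t})$.*

*(c) If $\kappa=\sinh^2\pi b$, then $\|p_\kappa(H_T)-\Pi_TK_b\Pi_T\|_2$ is bounded in $T$.*

We shall combine them with the inequality

$$
|\ln\det(I+JM)-\ln\det(I+J'M)|\le\|M\|\,\|J-J'\|_1\qquad(J,J',M\succeq0), \tag{8}
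$$

which follows by differentiating along the segment from $J$ to $J'$.

### 3.2 Finding the blurs that self sufficiency permits

For a function $h$ on $[0,1]$ write

$$
\langle h\rangle=\frac1{2\pi}\int_{-\infty}^{\infty}h(\operatorname{sech}\pi\theta)\,d\theta .
$$

Here $\theta$ is frequency in logarithmic time. A compressor with access to the whole past could retain an arbitrary fraction of each such frequency. Part (b) of the next lemma says that a self sufficient memory is limited to mixtures of the profiles $p_\kappa$.

**Lemma 2.** *Let $h$ range over the functions $x^2c(x)$ with $c$ continuous on $[0,1]$.*

*(a) $L^{-1}\operatorname{tr}h(H_T)\to\langle h\rangle$.*

*(b) Suppose $0\preceq Q_T\preceq\Pi_T$ and $Q_T\preceq\Pi_1+SQ_TS^*$. For every sequence $T\to\infty$ there are a subsequence and a probability measure $\nu$ on $[0,\infty]$ such that, for all $h$,*

$$
L^{-1}\operatorname{tr}\big(h(H_T)Q_T\big)\to\int\langle h\,p_{\kappa}\rangle\,\nu(d\kappa).
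$$

*Proof.* We probe $Q_T$ with the impulse responses of leaky integrators. For real $\sigma$ let

$$
u_\sigma=\operatorname{sech}(\sigma/2)\,\big(\tanh^{m-1}(\sigma/2)\big)_{m\ge1}.
$$

Summing a geometric series, and substituting $x=\tanh(\sigma/2)$ in $\int_0^1x^{m+n-2}dx$, gives

$$
u_\sigma^*u_\tau=\operatorname{sech}\frac{\sigma-\tau}2,\qquad S^*u_\sigma=\tanh(\sigma/2)\,u_\sigma,\qquad H=\frac1{2\pi}\int_0^\infty u_\sigma u_\sigma^*\,d\sigma. \tag{9}
$$

*Averaging over scales.* Define

$$
k_T(w)=\frac1L\int_0^Lu_\sigma^*Q_Tu_{\sigma+w}\,d\sigma .
$$

These functions are bounded by 1. They are uniformly Lipschitz because $\|u_\sigma-u_\tau\|\le|\sigma-\tau|/2$. Along a subsequence they converge locally uniformly to a function $k$.

For fixed $w_i,w_j$, the average of $u_{\sigma+w_i}^*Q_Tu_{\sigma+w_j}$ over $\sigma\in[0,L]$ is $k_T(w_j-w_i)+O(1/L)$. Since $Q_T\succeq0$, the limit $k$ is even and positive definite.

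*Using self sufficiency.* Let $D=I-Q_T$, so that $D-SDS^*\succeq0$. By eq. 9,

$$
u_\sigma^*(D-SDS^*)u_\tau=\operatorname{sech}\frac\sigma2\,\operatorname{sech}\frac\tau2\,\Big[1-\cosh\frac{\sigma-\tau}2\;u_\sigma^*Q_Tu_\tau\Big].
$$

The bracket is therefore a positive semidefinite kernel in $(\sigma,\tau)$. The same averaging shows that $1-\cosh(w/2)k(w)$ is positive definite. By Bochner's theorem it equals $\int\cos(\eta w)\,\mu(d\eta)$ for a finite positive measure $\mu$ on $[0,\infty)$.

We now solve for $k$ using $\operatorname{sech}(w/2)=\int\cos(\theta w)\operatorname{sech}\pi\theta\,d\theta$ and

$$
\tfrac12\big[\operatorname{sech}\pi(\theta-\eta)+\operatorname{sech}\pi(\theta+\eta)\big]=\frac{\cosh\pi\theta\,\cosh\pi\eta}{\cosh^2\pi\theta+\sinh^2\pi\eta}.
$$

The result is

$$
k(w)=\int\cos(\theta w)\operatorname{sech}(\pi\theta)\,p(\theta)\,d\theta,\qquad p(\theta)=1-\int\frac{\cosh\pi\eta\;\mu(d\eta)}{1+\sinh^2\pi\eta\,\operatorname{sech}^2\pi\theta}. \tag{10}
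$$

As $k$ is integrable and positive definite, $p\ge0$. Letting $\theta\to\infty$, monotone convergence shows that $\cosh(\pi\eta)\mu(d\eta)$ has mass at most 1. Let $\nu$ be its image under $\kappa=\sinh^2\pi\eta$, with the missing mass placed at $\infty$. Then

$$
p(\theta)=\int p_\kappa(\operatorname{sech}\pi\theta)\,\nu(d\kappa).
$$

*Computing traces.* Fix $m\ge2$. By eq. 9,

$$
\operatorname{tr}(H^mQ_T)=\frac1{2\pi}\int_{[0,\infty)^m}u_{\sigma_1}^*Q_Tu_{\sigma_m}\prod_{i=1}^{m-1}\frac{\operatorname{sech}\frac12(\sigma_{i+1}-\sigma_i)}{2\pi}\;d\sigma_1\cdots d\sigma_m .
$$

The product is the density of a random walk started at $\sigma_1$, whose steps $w_i$ have characteristic function $\operatorname{sech}\pi\theta$.

The region $\sigma_1>L$ contributes $O(1)$, since $\|Q_Tu_\sigma\|^2\le\|\Pi_Tu_\sigma\|^2\le4e^{L-\sigma}$. Dropping the conditions $\sigma_i\ge0$ for $i\ge2$ also costs $O(1)$, since the probability that the walk becomes negative is integrable in $\sigma_1$. Hence

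$$
\frac{\operatorname{tr}(H^mQ_T)}L=\frac{E\,k_T(w_1+\dots+w_{m-1})}{2\pi}+O(1/L)\;\longrightarrow\;\frac1{2\pi}\int\operatorname{sech}^m(\pi\theta)\,p(\theta)\,d\theta .
$$

By Lemma 1(a) we may replace $H^m$ by $H_T^m$. This proves (b) for polynomial $h$.

For $Q_T=\Pi_T$ we have $\|(I-\Pi_T)u_\sigma\|\le\exp(-2e^{L-\sigma})$ when $\sigma\ge0$. So $k(w)=\operatorname{sech}(w/2)$ and $p=1$, which proves (a) for polynomial $h$.

Finally, changing $c$ uniformly by at most $\epsilon$ changes either trace by at most $\epsilon\operatorname{tr}H_T^2=O(\epsilon L)$. Weierstrass' theorem gives the general case. ∎

### 3.3 Selecting the best blur

For $\kappa>-1$ let $A(\kappa)=\frac12\langle\ln(1+\kappa x^2)\rangle$. We evaluate it with the standard integral

$$
\int_{-\infty}^\infty\frac{\cos\theta w\;d\theta}{\cosh2\pi\theta+\cosh2\pi b}=\frac{\sin bw}{\sinh2\pi b\,\sinh(w/2)}. \tag{11}
$$

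For $\kappa=\sinh^2\pi b$, the limit $w\to0$ gives $A'(\kappa)=b/(\pi\sinh2\pi b)$. Since $d\kappa/db=\pi\sinh2\pi b$,

$$
A(\sinh^2\pi b)=b^2/2 . \tag{12}
$$

By analytic continuation this also holds for imaginary $b$ with $|b|<\frac12$. In particular $A(-\rho^2)=-d^2/2$. Define

$$
R_\kappa=A(\kappa-\rho^2)+d^2/2,\qquad G_\kappa=R_\kappa-A(\kappa).
$$

The identity

$$
1+\mathsf n\,p_\kappa=\frac{1+\kappa x^2(1+\mathsf n)}{1+\kappa x^2}=\frac{1+(\kappa-\rho^2)x^2}{(1-\rho^2x^2)(1+\kappa x^2)}
$$

shows that

$$
R_\kappa=\tfrac12\big\langle\ln\big(1+\kappa x^2(1+\mathsf n)\big)\big\rangle,\qquad G_\kappa=\tfrac12\langle\ln(1+\mathsf n\,p_\kappa)\rangle .
$$

As $\kappa$ runs over $[0,\infty)$, $R_\kappa$ increases from 0 to $\infty$. Eq. 12 can be written $\cosh(2\pi\sqrt{2A(\kappa)})=1+2\kappa$. Applying it at $\kappa$ and at $\kappa-\rho^2$ and subtracting gives $G_\kappa=G^*(R_\kappa)$.

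Fix the $\kappa>0$ with $R_\kappa=r$. Then $\kappa=\sinh^2\pi b$, with $b$ as in Theorem 3. Since $A'$ is positive and strictly decreasing, there is a $\lambda>0$ with

$$
(1+\lambda)A'(\kappa)=\lambda A'(\kappa-\rho^2).
$$

Put

$$
\gamma(x)=\frac1{1-p_\kappa}-\frac{\lambda\,\mathsf n}{1+\mathsf n\,p_\kappa}=(1+\kappa x^2)\,\ell(x),\qquad \ell(x)=1-\frac{\lambda\rho^2x^2}{1+(\kappa-\rho^2)x^2}.
$$

**Lemma 3.** *For every $\kappa'\in[0,\infty]$, $\langle\gamma\,p_{\kappa'}\rangle\ge\langle\gamma\,p_\kappa\rangle$.*

*Proof.* For $\kappa'=\infty$ the left side is $+\infty$, because $\gamma(0)=1$. For finite $\kappa'$ we have $\gamma\,(p_{\kappa'}-p_\kappa)=\phi\chi$, where

$$
\phi=\frac{x^2\ell(x)}{1+\kappa x^2}=\frac{(1+\lambda)x^2}{1+\kappa x^2}-\frac{\lambda x^2}{1+(\kappa-\rho^2)x^2},\qquad \chi=(\kappa'-\kappa)\frac{1+\kappa x^2}{1+\kappa'x^2}.
$$

The choice of $\lambda$ says that $\langle\phi\rangle=0$. Since $\ell$ is strictly decreasing, $\phi$ is positive below some point $x_0\in(0,1)$ and negative above it.

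The derivative of $\chi$ with respect to $x^2$ is $-(\kappa'-\kappa)^2/(1+\kappa'x^2)^2\le0$. Thus $\phi\cdot(\chi-\chi(x_0))\ge0$ everywhere, and so $\langle\phi\chi\rangle\ge0$. ∎

### 3.4 Deriving the tradeoff curve

Take any sequence of self sufficient memories with finite $R$. On $T\times T$ matrices $0\preceq P\prec I$ define

$$
\Phi(P)=-\ln\det(I-P)-\lambda\ln\det\big(I+\mathsf n(H_T)P\big).
$$

Because $P_t$ is supported on the first $t$ lags, $N_t$ may be replaced by $N_T$ in eq. 4. Lemma 1(b) and eq. 8 then give

$$
2TL\,[R-(1+\lambda)G]\ge\sum_{t=0}^T\Phi(P_t)-O(T\sqrt L). \tag{13}
$$

Both terms of $\Phi$ are convex. The second derivative of the first term in a symmetric direction $\Delta$ is $\|(I-P)^{-1/2}\Delta(I-P)^{-1/2}\|_2^2\ge\|\Delta\|_2^2$. The gradient of $\Phi$ at $P_*=p_\kappa(H_T)$ is $\gamma(H_T)$. Writing $Q_T=\frac1{T+1}\sum_{t=0}^TP_t$, we get

$$
\sum_{t=0}^T\Phi(P_t)\ge(T+1)\Big[\Phi(P_*)+\operatorname{tr}\gamma(H_T)(Q_T-P_*)\Big]+\frac12\sum_{t=0}^T\|P_t-P_*\|_2^2. \tag{14}
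$$

By Lemma 2(a), $\Phi(P_*)/2L\to R_\kappa-(1+\lambda)G_\kappa$.

We claim that the trace term in eq. 14 is at least $-o(L)$. Add eq. 3 for $t=0,\dots,T-1$ to the trivial inequality $P_0\preceq\Pi_1+SP_TS^*$. This shows that $Q_T$ satisfies the hypotheses of Lemma 2(b).

For $\epsilon>0$, the function $\gamma_\epsilon=\gamma-\epsilon/(x^2+\epsilon)$ lies below $\gamma$ and has the form $x^2c(x)$. Along a subsequence provided by the lemma,

$$
\liminf L^{-1}\operatorname{tr}\gamma(H_T)Q_T\ge\int\langle\gamma_\epsilon\,p_{\kappa'}\rangle\,\nu(d\kappa').
$$

Let $\epsilon\downarrow0$. By monotone convergence and Lemma 3, the limit of the right side is at least $\langle\gamma p_\kappa\rangle$. By Lemma 2(a), this equals $\lim L^{-1}\operatorname{tr}\gamma(H_T)P_*$. Every subsequence has a further subsequence of this kind, so the claim follows.

Eqs. 13 and 14 now yield

$$
(R-R_\kappa)-(1+\lambda)(G-G_\kappa)\;\ge\;\frac1{4TL}\sum_{t=1}^T\|P_t-P_*\|_2^2-o(1). \tag{15}
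$$

If $R\le r$, this gives $\limsup G\le G^*(r)$. Under the hypotheses of Theorem 3 it forces the sum to be $o(TL)$, and Lemma 1(c) turns this into eq. 7. Lemmas 1(c) and 2(a) also give $\|\Pi_TK_b\Pi_T\|_2^2\sim\langle p_\kappa^2\rangle L$. This proves Theorem 3.

It remains to attain the curve. Take

$$
J_t=\kappa\,\Pi_tH^2\Pi_t .
$$

Every Hankel matrix satisfies $HS=S^*H$, so $S^*H^2S=HSS^*H\preceq H^2$. Together with $\Pi_{t+1}S=S\Pi_t$, this gives eq. 5. Section 2.2 then supplies a self sufficient memory.

By Lemma 1 and eq. 8, we may replace $J_t$ by $\kappa H_t^2$ and $N_t$ by $\mathsf n(H_t)$ in eq. 6, at a cost of $O(\sqrt L)$. Lemma 2(a) and $\sum_{t\le T}\ln t\sim TL$ give $R\to R_\kappa$ and $G\to G_\kappa$. Using values slightly below $\kappa$ ensures $R\le r$ for large $T$, and $G_\kappa$ is continuous in $\kappa$. This proves Theorem 2. ∎

## 4. Constructing the optimum from leaky integrators

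The memory just described has $t$ coordinates at time $t$. We now show that $O(\ln T)$ nodes come arbitrarily close to it, with the spacing proposed in [1]. Fix $c>0$, put $\delta=\ln(1+c)$, and take

$$
\tau_j=(1+c)^j,\qquad x_j=e^{-1/\tau_j},\qquad j=0,1,\dots,\lceil L/\delta\rceil .
$$

The accuracy will be governed by

$$
\varepsilon=2\sum_{k\ge1}|\Gamma(1+2\pi ik/\delta)|.
$$

Since $|\Gamma(1+iy)|^2=\pi y/\sinh\pi y$, we have $\varepsilon=O(\delta^{-1/2}e^{-\pi^2/\delta})$ as $\delta\to0$. For $c=1$, the value used in the simulations of [1], $\varepsilon<10^{-5}$.

**Theorem 4.** *For every $\kappa>0$ there are deterministic gains $g_j(t)$, constants $a_j$ and a Gaussian initial state such that the memory*

$$
y_j(t)=x_j\,y_j(t-1)+g_j(t)\,v_t+a_jU_t, \tag{16}
$$

*driven by one scalar Gaussian white noise $U_t$, satisfies*

$$
\limsup_{T\to\infty}\,\max\big(|R-R_\kappa|,\,|G-G_\kappa|\big)\le\frac{\kappa\,\varepsilon(2+\varepsilon)}{\pi^2\cos^2\pi d}.
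$$

### 4.1 Choosing the noise

Let $\mathsf K$ have columns $k_j=(x_j^{m-1})_{m\ge1}$. Put $w_j=\delta x_j/(\pi\tau_j)$, $\mathsf W=\operatorname{diag}(w_j)$ and $\Lambda=\operatorname{diag}(x_j)$, and define

$$
\tilde H=\mathsf K\mathsf W\mathsf K^*,\qquad\Omega=\kappa\,\mathsf W\mathsf K^*\mathsf K\mathsf W\succ0 .
$$

Since $k_i^*k_j=1/(1-x_ix_j)$, we have $\Omega-\Lambda\Omega\Lambda=\kappa ww^*$. So with $C=\Omega^{1/2}\Lambda\Omega^{-1/2}$, the matrix $I-C^*C$ is positive semidefinite of rank one. The matrix $I-CC^*$ has the same eigenvalues. Hence

$$
\Omega^{-1}-\Lambda\Omega^{-1}\Lambda=aa^*
$$

for a vector $a$, which we use in eq. 16.

Take $g(t)=\mathsf K^*c_t$ and $y(0)\sim\mathcal N(0,\Omega^{-1})$. Since $\mathsf K^*S=\Lambda\mathsf K^*$, eq. 2 shows that $y(t)$ is $\mathsf K^*Y_t$ plus independent Gaussian noise of covariance $\Omega^{-1}$. Its stored and wasted information are given by eq. 6 with

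$$
J_t=\Pi_t\mathsf K\Omega\mathsf K^*\Pi_t=\kappa\,\Pi_t\tilde H^2\Pi_t .
$$

### 4.2 Bounding the discretization error

With $k=m+n-1$,

$$
\tilde H_{mn}=\frac\delta\pi\sum_j\frac{e^{-k/\tau_j}}{\tau_j}.
$$

If $j$ ran over all integers, Poisson summation applied to the function $\exp(u-e^u)$ would show that this differs from $1/(\pi k)$ by at most $\varepsilon/(\pi k)$. The omitted terms with $j<0$ total $O(e^{-k})$. Those with $j>\lceil L/\delta\rceil$ total $O(\min(1/T,1/k))$. On the first $T$ columns, both omissions have bounded Hilbert–Schmidt norm.

Since $\|H\Pi_T\|_2=\sqrt L/\pi+O(1)$, we get $\|(\tilde H-H)\Pi_T\|_2\le\varepsilon\sqrt L/\pi+O(1)$. For all $t\le T$ it follows that

$$
\|\Pi_t(\tilde H^2-H^2)\Pi_t\|_1\le\|(\tilde H-H)\Pi_T\|_2\big(\|\tilde H\Pi_T\|_2+\|H\Pi_T\|_2\big)\le\frac{\varepsilon(2+\varepsilon)}{\pi^2}L+O(\sqrt L).
$$

Now compare with the memory of section 3.4. Replace $N_t$ by $\mathsf n(H_t)$ in eq. 6 and apply eq. 8, using $\|I+\mathsf n(H_t)\|\le1/\cos^2\pi d$. Each of $R$ and $R-G$ changes by at most $\kappa\varepsilon(2+\varepsilon)/(2\pi^2\cos^2\pi d)+o(1)$. This proves Theorem 4. ∎

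## 5. Discussion

Eq. 1 puts a number on the cost of self sufficiency. When resources are scarce, the fraction of stored information that can be predictive is

$$
\lim_{r\to0}\frac{G^*(r)}r=1-\frac{A'(0)}{A'(-\rho^2)}=1-\frac{\sin2\pi d}{2\pi d}.
$$

A compressor that may reread the past can approach the fraction $\sin^2\pi d$, by keeping only the directions with $x$ near 1. The two fractions are $0.36$ and $0.5$ at $d=\frac14$, and their ratio tends to $\frac23$ as $d\to0$.

When resources are plentiful, $G^*(r)$ tends to $d^2/2$. This is all the predictive information available, since $I(Z_t;F_t)=\frac12\ln\det(I+N_t)\sim\frac12d^2\ln t$. The same formula shows that a shift register with $O(\ln T)$ nodes has $G\to0$.

Scale invariance alone does not make a memory optimal. By eq. 9, a dense bank of integrators with independent noise, and the same signal-to-noise ratio for the whitened input at each timescale, corresponds to $J_t=\alpha H_t$. Its profile $\alpha x/(1+\alpha x)$ differs from every $p_\kappa$. Because $\|H_t-H_T\|_2^2=O(1+\ln(T/t))$, eq. 15 and Lemma 2(a) place it strictly below the curve. The correlation of the noise across nodes in eq. 16 therefore matters.

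### 5.1 Earlier work on predictive memory

The use of predictive information as an objective follows Bialek, Nemenman and Tishby [23]. The Gaussian bottleneck without a recursion constraint was solved by Chechik et al. [3] and applied to dynamical systems by Creutzig et al. [4]. Chung and Tiomkin [7] point out that the resulting map need not be realizable by a state-space system. Still [5] formulated a recursive bottleneck, and Fox and Tishby [22] studied information-limited linear controllers with memory.

The closest work is that of Wen, Precup, Van Roy and Singh [6]. They use the same notions of recursion and stored information as we do, with a quadratic loss. They prove that a linear agent is optimal under conditions that make the unconstrained optimum recursively computable. Theorem 1 concerns predictive information and remains exact when the recursion constraint binds, as it does for the signals of section 3.

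The single-time bounds in eq. 4 use a Fisher information technique from Gaussian source coding [9, 10]. Conditioning on a continuation of the input is a familiar device in memory lower bounds, used recently by Feng and Meng [11]. Here it gives eq. 3, which is both necessary and sufficient. The matrix $J_t$ is a version of the Fisher memory matrix of Ganguli, Huh and Sompolinsky [21].

For power-law signals, Song [12] determines the order of the number of linear states needed for a given one-step error, and Cao [13] studies geometric decay rates as an approximation scheme. Both results concern linear recurrences. Shankar [14] and Wu and Sepulchre [15] study memories on which scale covariance is imposed, whereas Theorem 3 derives it.

Among our tools, Lemma 2(a) is the classical eigenvalue law of the Hilbert matrix [16]. The Hankel description of past and future in the appendix is also classical [18–20], and the quadrature in section 4.2 is that of Beylkin and Monzón [17].

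### 5.2 Unaddressed issues

Our resource is mutual information. The upper bounds apply to machines with finitely many states, because $I(X_t;Z_t)$ is at most the logarithm of the number of states. The memories that attain them, however, have noisy analog nodes.

Our objective is information about the whole future, and we do not claim that linear memories are optimal for one-step loss. The signal is Gaussian and its spectrum is known. The time constants in eq. 16 do not depend on the spectrum, but the gains do, and we have not considered how they could be learned.

## 6. Conclusion

For Gaussian signals, self sufficiency is a linear inequality on retention matrices, and nonlinear dynamics cannot improve the tradeoff between stored and predictive information. For long range correlated signals the tradeoff is given by eq. 1. Reaching it requires a particular scale invariant blur of the past, which geometrically spaced leaky integrators with a common noise source supply to any desired accuracy.

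## Appendix: Proof of Lemma 1

### Powers of a truncated matrix

Let $B$ be self-adjoint with $\|B\|\le q$. Write $\Pi=\Pi_t$, $\Pi^\perp=I-\Pi$ and $B_t=\Pi B\Pi$. Insert $I=\Pi+\Pi^\perp$ between the factors of $B^k$, and group the terms by the first and last occurrence of $\Pi^\perp$. This gives

$$
\Pi B^k\Pi-B_t^k=\sum_{i+j\le k-2}B_t^i\,(\Pi B\Pi^\perp)\,B^{k-2-i-j}\,(\Pi^\perp B\Pi)\,B_t^j .
$$

Therefore

$$
\|\Pi B^k\Pi-B_t^k\|_1\le\binom k2q^{k-2}\,\|\Pi^\perp B\Pi\|_2^2. \tag{A1}
$$

Direct summation gives $\|\Pi^\perp H\Pi\|_2\le1/\pi$, which proves part (a).

### The matrix $N_t$

Extend the signal to all integer times, and let $\mathcal P$ and $\mathcal F$ be the closed linear spans of $\{v_s:s\le t\}$ and $\{v_s:s>t\}$. The Helson–Szegő theorem [18] states that these spaces are at a positive angle if the logarithm of the spectral density is a bounded function plus the harmonic conjugate of a function of supremum norm less than $\pi/2$. This holds here with norm $\pi d$.

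The span of the whole signal is thus the direct sum of $\mathcal P$ and $\mathcal F$. Orthogonal projection defines a bounded bijection $\mathsf E:\mathcal P\to\mathcal F^\perp$.

The $\xi_s$ with $s\le t$ are an orthonormal basis of $\mathcal F^\perp$. The normalized forward innovations $\eta_s$ with $s>t$ are an orthonormal basis of $\mathcal P^\perp$. Let

$$
B_{mn}=-\operatorname{Cov}(\eta_{t+m},\xi_{t+1-n}),
$$

a real Hankel matrix that does not depend on $t$. The adjoint $\mathsf E^*$ is projection onto $\mathcal P$, so $\mathsf E\mathsf E^*=I-B^2$. Since $\mathsf E$ is invertible, $\|B\|<1$.

The entries of $Y_t$ are $\mathsf E^{-1}\xi_{t+1-m}$. Their Gram matrix $I+N_t$ is therefore the $t\times t$ section of $(\mathsf E\mathsf E^*)^{-1}$, and

$$
N_t=\Pi_tN\Pi_t,\qquad N=\sum_{j\ge1}B^{2j}.
$$

Write the spectral density as $|\psi(e^{i\omega})|^2$, with outer function $\psi=(1-z)^{-d}\psi_g$. In the spectral representation, $\eta_s$ and $\xi_s$ correspond to $e^{is\omega}/\psi(e^{-i\omega})$ and $e^{is\omega}/\psi(e^{i\omega})$. With $k=m+n-1$,

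$$
B_{mn}=-\frac1{2\pi}\int_0^{2\pi}e^{ik\omega}e^{-id(\omega-\pi)}\varphi(\omega)\,d\omega,\qquad\varphi(\omega)=\frac{\psi_g(e^{i\omega})}{\psi_g(e^{-i\omega})}.
$$

Replacing $\varphi$ by 1 gives $\rho/[\pi(k-d)]=\rho H_{mn}+O(k^{-2})$.

Harmonic conjugation preserves Hölder continuity of exponent $\frac34$, and $\varphi(0)=1$. So the remaining symbol $e^{-id(\omega-\pi)}(\varphi-1)$ is Hölder continuous of that exponent on the whole circle. Its Fourier coefficients $e_k$ then satisfy $\sum|k||e_k|^2<\infty$. Hence $\|B-\rho H\|_2<\infty$.

It follows that $\|\Pi^\perp B\Pi\|_2$ is bounded in $t$, and that $\|B_t\|_2$, like $\|H_t\|_2$, is $O(\sqrt{1+\ln t})$. Let $q=\max(\|B\|,\rho)<1$. For $k\ge2$,

$$
B_t^k-(\rho H_t)^k=\sum_{i=0}^{k-1}B_t^i\,(B_t-\rho H_t)\,(\rho H_t)^{k-1-i}.
$$

In each term, estimate the difference and one other factor in Hilbert–Schmidt norm. The trace norm of the sum is then $O(kq^{k-2}\sqrt{1+\ln t})$. Adding eq. A1 and summing over even $k$ proves part (b).

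### The sine kernel

Let $\mathcal C$ be the operator on $L^2(0,\infty)$ with kernel $1/[\pi(s+s')]$. After the unitary change of variable $s=e^w$, it is convolution with $\operatorname{sech}(w/2)/2\pi$, whose Fourier multiplier is $\operatorname{sech}\pi\theta$. Since

$$
p_\kappa(\operatorname{sech}\pi\theta)=\frac{2\sinh^2\pi b}{\cosh2\pi\theta+\cosh2\pi b},
$$

eq. 11 shows that $p_\kappa(\mathcal C)$ is convolution with $\tanh(\pi b)\sin(bw)/[2\pi\sinh(w/2)]$. In the original variables its kernel is $K_b(s,s')$.

Identify the $m$-th basis vector of $\ell^2$ with the indicator of $[m,m+1)$, and let $\Theta$ be multiplication by the indicator of $[1,T+1)$. On the cell $(m,n)$, the kernel of $\mathcal C$ differs from $H_{mn}$ by $O(1/mn)$. The same bound holds for $K_b(s,s')-K_b(m,n)$, because the convolution kernel above and its derivative are $O(e^{-|w|/2})$. Hence

$$
\|\Theta\mathcal C\Theta-H_T\|_2=O(1),\qquad\|\Theta p_\kappa(\mathcal C)\Theta-\Pi_TK_b\Pi_T\|_2=O(1).
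$$

Direct integration gives $\|(I-\Theta)\mathcal C\Theta\|_2=O(1)$. So $\mathcal C$ is within bounded Hilbert–Schmidt distance of the block diagonal operator $H_T+(I-\Theta)\mathcal C(I-\Theta)$.

For self-adjoint $M,M'$ and Lipschitz $f$, one has $\|f(M)-f(M')\|_2\le\operatorname{Lip}(f)\,\|M-M'\|_2$ [24]. Applying this with $f=p_\kappa$ and compressing by $\Theta$ proves part (c). ∎

## References

1. K. H. Shankar and M. W. Howard, Optimally fuzzy temporal memory, *J. Mach. Learn. Res.* 14 (2013); arXiv:1211.5189.
2. N. Tishby, F. Pereira and W. Bialek, The information bottleneck method, *Proc. 37th Allerton Conference* (1999).
3. G. Chechik, A. Globerson, N. Tishby and Y. Weiss, Information bottleneck for Gaussian variables, *J. Mach. Learn. Res.* 6 (2005).
4. F. Creutzig, A. Globerson and N. Tishby, Past-future information bottleneck in dynamical systems, *Phys. Rev. E* 79 (2009).
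5. S. Still, Information bottleneck approach to predictive inference, *Entropy* 16 (2014).
6. Z. Wen, D. Precup, B. Van Roy and S. Singh, Capacity-constrained continual learning, arXiv:2507.21479.
7. W. Chung and S. Tiomkin, Dynamics aware past-future information bottleneck, arXiv:2611.08426.
8. A. Dembo, T. Cover and J. Thomas, Information theoretic inequalities, *IEEE Trans. Inf. Theory* 37 (1991).
9. E. Ekrem and S. Ulukus, An outer bound for the vector Gaussian CEO problem, *IEEE Trans. Inf. Theory* 60 (2014).
10. I. Estella Aguerri and A. Zaidi, Distributed information bottleneck method for discrete and Gaussian sources, *Int. Zurich Seminar on Information and Communication* (2018).
11. P. Feng and C. Meng, Recursive memory for prediction and generation, arXiv:2611.13760.
12. Y. Song, The cost of long memory: state, context, and stability complexity in sequence models, arXiv:2610.08816.
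13. Y. Cao, Optimal decay spectra for linear recurrences, arXiv:2604.07658.
14. K. H. Shankar, Generic construction of scale-invariantly coarse grained memory, arXiv:1406.3185.
15. D. Wu and R. Sepulchre, A scale-space theory of memory, arXiv:2611.12316.
16. H. Widom, Hankel matrices, *Trans. Amer. Math. Soc.* 121 (1966).
17. G. Beylkin and L. Monzón, Approximation by exponential sums revisited, *Appl. Comput. Harmon. Anal.* 28 (2010).
18. H. Helson and G. Szegő, A problem in prediction theory, *Ann. Mat. Pura Appl.* 51 (1960).
19. A. Inoue and Y. Kasahara, Explicit representation of finite predictor coefficients and its applications, *Ann. Statist.* 34 (2006).
20. V. V. Peller, *Hankel Operators and Their Applications*, Springer (2003).
21. S. Ganguli, D. Huh and H. Sompolinsky, Memory traces in dynamical systems, *Proc. Natl. Acad. Sci.* 105 (2008).
22. R. Fox and N. Tishby, Minimum-information LQG control, Part II: Retentive controllers, *Proc. IEEE Conference on Decision and Control* (2016).
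23. W. Bialek, I. Nemenman and N. Tishby, Predictability, complexity, and learning, *Neural Comput.* 13 (2001).
24. M. Sh. Birman and M. Solomyak, Double operator integrals in a Hilbert space, *Integral Equations Operator Theory* 47 (2003).
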